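# Three Complexity Levels of the Damped Gauss–Newton Step for CANDECOMP/PARAFAC

Claude

*Autonomous unpublished manuscript*

**Abstract.** The damped Gauss–Newton (dGN) algorithm is a standard remedy for collinear factors in the CANDECOMP/PARAFAC (CP) decomposition, but every step requires a large linear solve. For rank $R$, Phan, Tichavský and Cichocki reduced its cost to $O(R^6)$, and conjugate gradients run to termination cost $O(R^5)$. We show how the cost depends on the distribution of collinearity among the modes. Call a factor regular if it is well conditioned after column scaling, and spiked if this holds apart from boundedly many singular values of any size. Every assignment of regular, spiked or arbitrary factors to the modes has a level $\ell\in\{0,1,2\}$. We compute the step to accuracy $\varepsilon$ in $O(R^{\omega+\ell}\log(1/\varepsilon))$ operations, where $\omega\le3$ is a matrix multiplication exponent. The bound is independent of the damping and of the outlying singular values. The usual benchmark swamps have level 0, so their steps take cubic time however severe the collinearity. Conversely, an exponent below 4 at level 2 would give a subquadratic solver for general sparse linear systems, and so would any CP fitting method of that speed. An exponent below 3 at level 1 would give such a solver in an amortized sense.

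## 1. Introduction

Alternating least squares (ALS) slows down when the components of a CP model are collinear, most of all in swamps, where every mode is affected. The dGN algorithm copes much better with such data [17, 24]. Phan, Tichavský and Cichocki [18] sought to make its iterations as cheap as those of ALS. For a tensor of order $N$ they reduced each step to a system with $NR^2$ unknowns, which they solved in $O(N^3R^6)$ operations. Later implementations use preconditioned conjugate gradients (PCG). However, the usual preconditioner deteriorates on the collinear data for which dGN is wanted (Section 6).

We ask when the step can be computed cheaply, uniformly in the degree of collinearity. The answer is summarized below, with the terms defined in Section 2 and a factor $\log(1/\varepsilon)$ omitted.

| Level | Modes | Classical cost | With fast multiplication | Barrier |
|---|---|---|---|---|
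| 0 | none arbitrary, or at least two regular | $R^3$ | $R^{\omega}$ | $R^2$ (input size) |
| 1 | some arbitrary, exactly one regular | $R^4$ | $R^{\omega+1}$ | $R^3$ (many sparse systems) |
| 2 | some arbitrary, none regular | $R^5$ | $R^{\omega+2}$ | $R^4$ (one sparse system) |

The upper bound at level 2 is the known bound for conjugate gradients. The other two upper bounds and the two nontrivial barriers are, to our knowledge, new. The barriers are proved as reductions, and they become lower bounds under hypotheses stated in Section 5.

Section 2 fixes the notation and Section 3 reviews earlier algorithms. The fast algorithm is derived in Section 4 and the reductions in Section 5. Section 6 treats benchmark swamps, and Section 7 concludes. Four lemmas are proved in the appendices.

## 2. Tensor notation and collinearity patterns

We follow the notation of [18]. The order $N\ge3$ is fixed. The factors are $A^{(n)}\in\mathbb R^{I_n\times R}$, with columns $a^{(n)}_r$, and $T=\sum_nI_n$. Outer and Hadamard products are written $\circ$ and $\ast$. Put

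$$[\![A]\!]=\sum_{r=1}^R a_r^{(1)}\circ\dots\circ a_r^{(N)},\qquad C^{(n)}=A^{(n)T}A^{(n)}.$$

Let $\Gamma^{(n)}$ be the Hadamard product of the $C^{(i)}$ with $i\ne n$, and $\Gamma^{(n,m)}$ that of the $C^{(i)}$ with $i\neq n,m$. Arrays carry the Frobenius norm and linear maps the spectral norm.

**Definition 2.1 (Spiked and regular factors).** A matrix $A$ of full column rank is *$(k,\kappa)$-spiked* if, for some positive diagonal $D$, all but at most $k$ singular values of $AD^{-1}$ lie in $[1,\kappa]$. It is *$\kappa$-regular* if it is $(0,\kappa)$-spiked.

The exceptional singular values may be arbitrarily large or small. The algorithm is given $k$ and $\kappa$, but not $D$.

**Definition 2.2 (Pattern and level).** A *pattern* consists of constants $k\ge1$, $\kappa\ge1$ and one label for each mode: regular, spiked or arbitrary. An arbitrary factor is unrestricted and may be rank deficient. The *level* of a pattern is 0 if no mode is arbitrary or at least two modes are regular. Otherwise it is 1 if one mode is regular, and 2 if none is.

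We count exact real operations, including square roots, comparisons and random draws. Fix $\omega\in(2,3]$ such that matrices of order $R$ can be multiplied in $O(R^\omega)$ operations. Inversion and Cholesky and QR factorization then have the same cost [8]. The choice $\omega=3$ is classical linear algebra.

## 3. CP algorithms and related work

For $\Delta=(\Delta^{(1)},\dots,\Delta^{(N)})$, the Jacobian of the model is

$$J\Delta=\sum_n[\![A^{(1)},\dots,\Delta^{(n)},\dots,A^{(N)}]\!].$$

Given data $\mathcal Y$ and damping $\mu>0$, the dGN step is

$$\Delta_\mu=H_\mu^{-1}g,\qquad H_\mu=J^TJ+\mu I,\qquad g=J^T\mathcal E,\qquad \mathcal E=\mathcal Y-[\![A]\!].$$

It minimizes $\|J\Delta-\mathcal E\|^2+\mu\|\Delta\|^2$. Computing $g$ takes $O(RI_1\cdots I_N)$ operations, as does an ALS sweep, and we regard $g$ as given. For $0<\varepsilon\le\frac12$, an *$\varepsilon$-step* is any $\Delta$ with

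$$\|\Delta-\Delta_\mu\|_{H_\mu}\le\varepsilon\|\Delta_\mu\|_{H_\mu}.$$

Paatero [17] factorized $H_\mu$ at cost $O(R^3T^3)$. The $O(N^3R^6)$ method of [18] was improved to $O(NR^6)$ in [22]. Closed forms for the associated Cramér–Rao bound, when two factors have orthogonal columns, appear in [23]. Sorber, Van Barel and De Lathauwer [21] introduced matrix-free PCG with a block diagonal preconditioner, which remains the standard approach [20, 25]. For $I_n=O(R)$, the best bound independent of conditioning in the comparison [20, Table 1] is $O(R^5)$.

Our algorithm uses quasiseparable matrices [9], sparse embedding of rank-structured matrices [6], nested dissection [10, 15] and randomized range finding [11]. Quasiseparable coefficients in generalized Sylvester equations were exploited by a different method in [5].

Reductions from general to structured linear systems were developed by Kyng and Zhang [14]. Ours use the known factorization of sparse matrices into butterfly factors [3, 7] and the progression-free sets of Behrend [2]. We use these sets as in the Ruzsa–Szemerédi construction [19], a familiar way to embed independent scalar products in a matrix product.

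## 4. Fast damped Gauss–Newton step

**Theorem 4.1 (Fast dGN step).** *For factors obeying a pattern of level $\ell$, an $\varepsilon$-step can be computed in an expected number*

$$O\big(TR^{\omega-1}+R^{\omega+\ell}\log(1/\varepsilon)\big)$$

*of operations. The output is always correct. The constant depends only on $N,k,\kappa$ and the multiplication algorithm.*

We replace the factors by simpler ones that retain their collinearity, solve the dGN system of those factors exactly, and use that solver as a preconditioner.

Let $G^{(n)}$ be the blocks of $g$. Expanding $J^TJ$ shows that $H_\mu\Delta=g$ reads

$$\Delta^{(n)}(\Gamma^{(n)}+\mu I)+A^{(n)}\sum_{m\ne n}\Gamma^{(n,m)}\ast(\Delta^{(m)T}A^{(m)})=G^{(n)}.\tag{4.1}$$

If $I_n>R$, take a thin QR factorization $A^{(n)}=QA'$. The component $(I-QQ^T)\Delta^{(n)}$ decouples and equals $(I-QQ^T)G^{(n)}(\Gamma^{(n)}+\mu I)^{-1}$. What remains is (4.1) for the square factor $A'$. If $I_n<R$, append zero rows. After $O(TR^{\omega-1}+R^\omega)$ operations, we may thus assume in this section that all factors are square.

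### 4.1. Surrogate factors

**Lemma 4.2 (Comparison of Hessians).** *Let $A^{(n)}=L^{(n)}\tilde A^{(n)}$, where the singular values of $L^{(n)}$ lie in $[1,\kappa_n]$. Let $\tilde H_\mu$ be the damped Hessian of the $\tilde A^{(n)}$, let $L\Delta=(L^{(n)}\Delta^{(n)})_n$, and put $\chi=\prod_n\kappa_n$. Then*

$$\tilde H_\mu\preceq L^TH_\mu L\preceq\chi^2\tilde H_\mu.$$

*Proof.* By multilinearity, $JL\Delta$ is the image of $\tilde J\Delta$ under $\bigotimes_nL^{(n)}$. Both this Kronecker product and $L$ have singular values in $[1,\chi]$. Apply these bounds to the two terms of $\|JL\Delta\|^2+\mu\|L\Delta\|^2$. ∎

**Lemma 4.3 (Computing surrogates).** *Let $A\in\mathbb R^{R\times R}$ be $(k,\kappa)$-spiked. In an expected $O(R^\omega+kR^2\log R)$ operations one can find $A=L\tilde A$ such that the singular values of $L$ lie in $[1,8\kappa^2]$ and*

$$\tilde A^T\tilde A=\text{diagonal}+UV^T,$$

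*with explicit $U,V$ of at most $34k+4$ columns. If $k=0$, then $\tilde A^T\tilde A$ can be made diagonal.*

The proof is in Appendix A.

### 4.2. Exact solvers for the surrogate Hessian

The first lemma is the reduction of [18], written as a system of matrix equations.

**Lemma 4.4 (Reduced system).** *The equations*

$$W^{(n)}(\Gamma^{(n)}+\mu I)+C^{(n)}F^{(n)}=A^{(n)T}G^{(n)},\qquad F^{(n)}=\sum_{m\ne n}\Gamma^{(n,m)}\ast W^{(m)T},\tag{4.2}$$

*have a unique solution $W^{(1)},\dots,W^{(N)}\in\mathbb R^{R\times R}$. The solution of (4.1) is*

$$\Delta^{(n)}=(G^{(n)}-A^{(n)}F^{(n)})(\Gamma^{(n)}+\mu I)^{-1}.\tag{4.3}$$

*Proof.* If $W$ solves (4.2), then (4.3) gives $A^{(n)T}\Delta^{(n)}=W^{(n)}$, so $\Delta$ solves (4.1). For $g=0$ this forces $\Delta=0$, and hence $W=0$. The square system (4.2) is therefore nonsingular. ∎

A symmetric matrix $C$ is *quasiseparable of order $k$* if

$$C_{ij}=p_i^TB_{i-1}\cdots B_{j+1}q_j\qquad(i>j)$$

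for some generators $p_i,q_i\in\mathbb R^k$ and $B_i\in\mathbb R^{k\times k}$. A symmetric matrix that is diagonal plus rank $k$ has this form with $B_i=I$.

**Theorem 4.5 (Quasiseparable Gram matrices).** *Suppose every $C^{(n)}$ is quasiseparable of order $k\ge1$, with known generators, and put $w=k^{N-1}$. After $O((wR)^\omega)$ operations, each system $H_\mu\Delta=g$ can be solved exactly in $O(R^\omega+w^2R^2\log R)$ operations.*

*Proof.* We turn (4.2) into a nearest-neighbour system on a planar grid. A product with a quasiseparable matrix can be written as

$$\begin{aligned}(Cx)_i&=C_{ii}x_i+p_i^Ts_i+q_i^Tt_i,\\ s_{i+1}&=B_is_i+q_ix_i,\qquad s_1=0,\\ t_{i-1}&=B_i^Tt_i+p_ix_i,\qquad t_R=0.\end{aligned}\tag{4.4}$$

Kronecker products of generators are generators of the Hadamard product. Hence $\Gamma^{(n)}+\mu I$ is quasiseparable of order $w$.

In (4.2), apply (4.4) along each row of $W^{(n)}$ and along each column of $F^{(n)}$. Keep all the vectors $s,t$ as additional unknowns. Their recurrences are unit triangular, and eliminating them returns (4.2). The enlarged system therefore has a nonsingular matrix $\Phi$.

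Each position $(i,j)$ carries $O(w)$ unknowns and equations. An equation there involves neighbouring positions and, through $F^{(n)}$, their transposes. Fold the square along its diagonal by assigning $(i,j)$ to the site $(\min(i,j),\max(i,j))$. This identifies transposed positions and keeps neighbours adjacent. Every equation now involves only its own site and adjacent sites.

The positive definite matrix $\Phi^T\Phi$ couples sites at distance at most two, so two adjacent grid lines form a separator. Split the grid recursively into four boxes by such separators, and eliminate each separator after the boxes it separates. Positive definiteness guarantees that all pivots exist.

A box of side $\sigma$ has $O(\sigma)$ sites on its separator and boundary. Its elimination is thus a dense computation of order $O(w\sigma)$. The work satisfies

$$f(\sigma)\le4f(\sigma/2)+O((w\sigma)^\omega),$$

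which gives $f(R)=O((wR)^\omega)$. The same recursion with exponent 2 bounds the size of the Cholesky factor by $O(w^2R^2\log R)$. A solve consists of forming the right-hand side, two triangular substitutions, and (4.3). ∎

**Theorem 4.6 (Orthogonal modes).** *If one $C^{(n)}$ is diagonal, then $H_\mu\Delta=g$ can be solved exactly in $O(R^{\omega+1})$ operations. If two are diagonal, $O(R^\omega)$ operations suffice.*

*Proof.* Entry $(i,j)$ of the left side of (4.2) is

$$\sum_sW^{(n)}_{is}(\Gamma^{(n)}+\mu I)_{sj}+\sum_{m\ne n}\sum_sC^{(n)}_{is}\,\Gamma^{(n,m)}_{sj}\,W^{(m)}_{js}.\tag{4.5}$$

Let $C^{(N)}$ be diagonal. Then so are $\Gamma^{(n)}$ and $\Gamma^{(n,m)}$ for $n,m<N$. Let group $j$ consist of row $j$ of $W^{(N)}$ and column $j$ of every other $W^{(n)}$. For $n<N$, expression (4.5) involves only group $j$. For $n=N$ it involves only group $i$. So (4.2) splits into $R$ nonsingular systems of order $NR$.

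Let $C^{(N-1)}$ be diagonal as well. Then every $\Gamma^{(n)}$ is diagonal, and for each pair $n\ne m$ either $\Gamma^{(n,m)}$ or $C^{(n)}$ is diagonal. Thus (4.5) involves only the positions $(i,j)$, $(j,i)$ and $(j,j)$. Solve first for each diagonal position, and then for each pair of transposed positions. The diagonal blocks of this block triangular system have order at most $2N$, so this takes $O(R^2)$ operations. The remaining work costs $O(R^\omega)$. ∎

### 4.3. Proof of Theorem 4.1

At level 2, conjugate gradients terminate after at most $NR^2$ iterations. By (4.1), each costs $O(R^\omega)$. At levels 0 and 1 we use the following procedure.

> **Algorithm 1.**
>
> 1. Apply Lemma 4.3 to each regular or spiked mode. For each arbitrary mode, set $L^{(n)}=I$.
> 2. Prepare an exact solver for $\tilde H_\mu$. Use Theorem 4.5 if no mode is arbitrary, and Theorem 4.6 otherwise.
> 3. Run PCG on $H_\mu\Delta=g$ from $\Delta=0$, with approximate inverse $L\tilde H_\mu^{-1}L^T$.

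By Lemma 4.2, the preconditioned matrix has condition number at most $\chi^2$, where $\chi\le(8\kappa^2)^N$. The standard PCG estimate gives an $\varepsilon$-step after $\lceil\frac\chi2\ln\frac2\varepsilon\rceil$ iterations. The preparation and each iteration cost $O(R^{\omega+\ell})$. ∎

### 4.4. Comparison of complexity

Take $\omega=3$, fixed accuracy and $I_n\ge R$. A sweep of ALS then costs order $RI_1\cdots I_N\ge R^{N+1}$. At level 1 the step costs at most a constant number of sweeps. At level 0 it is asymptotically negligible beside one sweep.

For $N=3$ and spiked factors, the factorization takes $O(k^6R^3)$ operations and $O(k^4R^2\log R)$ storage. The corresponding figures in [18] are $O(R^6)$ and $O(R^4)$.

The method also reaches beyond spiked factors. Suppose we know positive definite quasiseparable matrices $\tilde C^{(n)}$ of bounded order with $\tilde C^{(n)}\preceq C^{(n)}\preceq\kappa^2\tilde C^{(n)}$. Their Cholesky factors serve as the $\tilde A^{(n)}$ in Lemma 4.2, and the step again takes cubic time. This covers any number of well-separated groups of collinear components, provided the groups are known, are common to all modes, and are each spiked.

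## 5. Reductions from sparse linear systems

Fix $c>0$. A *sparse instance of size $m$* is a system $Mx=b$ in which $M$ is nonsingular and has at most $m$ nonzero entries, all in $[-1,1]$, with $\|M^{-1}\|\le m^c$ and $\|b\|\le1$. To solve it is to find $x$ with $\|Mx-b\|\le m^{-c}$.

Conjugate gradients do this in $O(m^2)$ operations, and Kelner [13] recently attained $\tilde O(m^2)$ bit operations. We know of no algorithm with a smaller exponent. See [1] for a related hardness conjecture.

A family of dGN problems is *polynomially bounded* if $I_n\le2R$, $\|\mathcal E\|\le R^{O(1)}$, and $\mu$, $\varepsilon$ and all $R$ singular values of each factor lie between $R^{-O(1)}$ and $R^{O(1)}$. The assumed algorithms below need only work on such families.

**Theorem 5.1 (Barriers).** *Let $0<\eta\le0.1$.*

*(a) Suppose that, for some pattern of level 2 with $k\ge2$, an $\varepsilon$-step can be computed in $O(R^{4-\eta})$ operations. Then every sparse instance of size $m$ can be solved in $m^{2-\eta/2+o(1)}$ operations.*

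*(b) The same conclusion holds if some algorithm, given a third-order tensor $\mathcal Y$ with $I_n\le 2R$, finds in $O(R^{4-\eta})$ operations rank-$R$ factors whose error is at most $R$ times the least possible. This remains true if it is given polynomially bounded starting factors, two of them $(2,1)$-spiked, with error below any prescribed inverse power of $R$.*

*(c) Suppose that, for some pattern of level 1 with $k\ge\lceil6/\eta\rceil+1$, an $\varepsilon$-step can be computed in $O(R^{3-\eta})$ operations. Then any $m$ sparse instances of size $m$ can be solved in $O(m^{3-\eta/2})$ operations in total.*

If sparse instances require exponent 2, parts (a) and (b) give the lower bound $R^{4-o(1)}$. To read (c) as a lower bound, one needs the stronger and less studied hypothesis that exponent 2 per instance is still required for a batch of $m$ instances. Under that hypothesis, the exponent of level $\ell$, taken over all fixed $k$, lies in $[2+\ell,\ \omega+\ell]$. These intervals are disjoint for $\omega<3$. They shrink to the points $2,3,4$ if matrix multiplication has exponent 2.

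The proof passes through linear systems whose equations act on the rows and columns of a matrix.

### 5.1. Switched systems

A *switched system* has finite index sets $U,V,\mathcal P,\mathcal Q$, coefficient matrices $P\in\mathbb R^{\mathcal P\times V}$ and $Q\in\mathbb R^{\mathcal Q\times U}$, and an unknown $X\in\mathbb R^{U\times V}$. Its equations are

$$\sum_vP_{\alpha v}X_{uv}=h_{u\alpha}\ \ \text{for active }(u,\alpha),\qquad \sum_uQ_{\beta u}X_{uv}=0\ \ \text{for active }(v,\beta).\tag{5.1}$$

Its *size* is $|U|+|V|+|\mathcal P|+|\mathcal Q|$. We use two rules for activity.

- In a *two-sided* system, every index has an integer label $\lambda$. A pair is active when its labels agree.
- In a *one-sided system of depth $d$*, the set $\mathcal Q$ is empty and each $u$ has integer labels $\lambda_{u,1},\dots,\lambda_{u,d}$. Each $\alpha$ has an index $j(\alpha)$ and an integer label $\lambda_\alpha$. The pair $(u,\alpha)$ is active when $\lambda_{u,j(\alpha)}=\lambda_\alpha$.

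**Lemma 5.2 (From sparse to switched systems).** *One sparse instance of size $m$ can be converted into a two-sided system of size $m^{1/2+o(1)}$. For fixed $d$, any $m$ such instances can be converted into a one-sided system of depth $d$ and size $m^{1+1/d+o(1)}$. In both cases the conversion costs $(\text{size})^{2+o(1)}$ operations, and:*

1. *All data and labels are at most $m^{O(1)}$ in modulus, and some exact solution has norm at most $m^{O(1)}$.*
2. *If $X$ has residual $\rho$ in (5.1), then specified entries of $X$ solve each sparse instance with residual at most $m^{O(1)}\rho$.*

The proof is in Appendix B.

### 5.2. Realization by a CP Jacobian

**Lemma 5.3.** *Given a system from Lemma 5.2 and $0<\nu<1$, there are explicit factors with $R=\Theta(\text{size})$ and $I_n\le2R$, and a tensor $\mathcal E$, with the following properties. The exponents in $m^{O(1)}$ do not depend on $\nu$.*

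1. *All singular values of the factors lie in $[\nu^2,m^{O(1)}]$, and $\|\mathcal E\|\le\nu m^{O(1)}$.*
2. *In the two-sided case, all modes except the third are $(2,1)$-spiked. In the one-sided case, the first mode is $1$-regular and all modes except the third are $(d+1,1)$-spiked.*
3. *Some $\Delta_*$ satisfies $\|\Delta_*\|\le m^{O(1)}$ and $\|J\Delta_*-\mathcal E\|\le\nu^2m^{O(1)}$.*
4. *For every $\Delta$, the $U\times V$ submatrix of $\Delta^{(1)}$ has residual at most $m^{O(1)}\|J\Delta-\mathcal E\|/\nu$ in (5.1).*
5. *The factors and $J^T\mathcal E$ can be formed in $O(R^{2.81})$ operations. In the two-sided case, the first two factors have $O(1)$ nonzero entries per column.*

The proof is in Appendix C. Part (b) of the theorem also needs a form of robust uniqueness (compare [4]), proved in Appendix D.

**Lemma 5.4.** *There is an absolute constant $c_0$ with the following property. Let $N=3$ and $\Lambda\ge\max(R,2)$. Let the $A^{(n)}$ have full column rank and singular values in $[1/\Lambda,\Lambda]$. Suppose rank-$R$ factors $B^{(n)}$ satisfy*

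$$\|[\![B]\!]-[\![A]\!]\|\le\theta\le\Lambda^{-c_0}.$$

*Then in $O(TR^2)$ operations one can permute and rescale their columns, preserving $[\![B]\!]$, so that $\|B^{(n)}-A^{(n)}\|\le\Lambda^{c_0}\theta$ for all $n$.*

### 5.3. Proof of Theorem 5.1

For (a) and (c), apply Lemmas 5.2 and 5.3, and permute the modes to fit the pattern. Set $\mu=\nu^4$ and $\varepsilon=\nu$. Comparing the minimizer $\Delta_\mu$ with $\Delta_*$ gives

$$\|J\Delta_\mu-\mathcal E\|^2\le\|J\Delta_*-\mathcal E\|^2+\nu^4\|\Delta_*\|^2\le\nu^4m^{O(1)}.$$

Also $\|\Delta_\mu\|_{H_\mu}\le\|\mathcal E\|$, since $JH_\mu^{-1}J^T\preceq I$. Every $\varepsilon$-step therefore satisfies

$$\|J\Delta-\mathcal E\|\le\nu^2m^{O(1)}.\tag{5.2}$$

By the two lemmas, $\Delta$ contains solutions of the sparse instances with residual at most $\nu m^{O(1)}$. Choose $\nu=m^{-C}$ with $C$ a large constant. The dGN problem is then polynomially bounded.

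In (a) we have $R=m^{1/2+o(1)}$, which gives the claim. In (c), take $d=\lceil6/\eta\rceil$. Then $R=m^{1+1/d+o(1)}$ and $(3-\eta)(1+1/d)<3-\eta/2$.

For (b), use the two-sided construction and put $\mathcal Y=[\![A]\!]+t\mathcal E$ with $0<t\le\nu^2$. This tensor can be formed in $O(R^3)$ operations, because the first two factors are sparse. The factors $A+t\Delta_*$ have error at most $t\nu^2m^{O(1)}$. So do the factors $B$ returned by the algorithm, and hence $\|[\![B]\!]-[\![A]\!]\|\le tm^{O(1)}$.

Take $t=(\nu/m)^{C'}$ with $C'$ a large constant. Lemma 5.4 lets us write $B=A+t\Delta$ with $\|\Delta\|\le(m/\nu)^{O(1)}$, where the exponent does not depend on $C'$. Expanding $[\![A+t\Delta]\!]$ gives

$$\|J\Delta-\mathcal E\|\le\nu^2m^{O(1)}+t\,(m/\nu)^{O(1)}.$$

For large $C'$ this is (5.2), and we conclude as in (a). Increasing $C'$ also makes the error of the starting factors $A$ smaller than any prescribed inverse power of $R$. ∎

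## 6. Examples: benchmark swamps

The experiments in [18] use, in every mode, the columns $a_1=u_1$ and $a_r=u_1+\nu u_r$ for $r\ge2$, with orthonormal $u_r$. Their Gram matrix is

$$C=\mathbf 1\mathbf 1^T+\nu^2(I-e_1e_1^T).$$

These factors are $(2,1)$-spiked for every $\nu>0$ and every choice of component magnitudes. Factors whose unit columns have equal pairwise inner products, as in [24], are $(1,1)$-spiked.

The property persists near these models. By Weyl's inequalities, a perturbation of spectral norm at most $\nu/2$ leaves the first model $(2,3)$-spiked. A further change of rank $j$, of any size, adds at most $2j$ exceptional singular values. In both statements we assume that full column rank is retained. Theorem 4.1 gives cubic time for all these factors, uniformly in $\nu$ and $\mu$.

The block diagonal preconditioner has no such uniformity. Take the first model with $N=3$ and $\mu\le\nu^4$. Let $Z$ be skew-symmetric, indexed by $2,\dots,R$, with $Z\mathbf 1=0$. In each mode, perturb column $r\ge2$ by $\sum_sZ_{sr}u_s$. The terms of order $1$ and $\nu$ in $J\Delta$ cancel, leaving $\|J\Delta\|^2=3\nu^4\|Z\|_F^2$. Thus

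$$\Delta^TH_\mu\Delta\le6\nu^4\|Z\|_F^2,$$

whereas the block diagonal part of $H_\mu$ gives at least $6\nu^2\|Z\|_F^2$.

The preconditioned matrix therefore has at least $(R-2)(R-3)/2$ eigenvalues no larger than $\nu^2$, although its mean eigenvalue is 1. No correction of rank $o(R^2)$ can make its condition number bounded as $\nu\to0$.

## 7. Conclusions

For the swamps used to test CP algorithms, and for any data with one well-conditioned mode, the dGN step costs no more than an ALS sweep, up to a constant, when $I_n\ge R$. When no mode is regular and one is unrestricted, two exceptional singular values in the other modes already suffice to encode a general sparse system with $R^{2-o(1)}$ nonzero entries. This obstruction belongs to the least squares fitting problem itself, whichever algorithm is used.

Our bounds are for exact arithmetic, and the constants have not been optimized. We have not analyzed rounding errors or the number of outer dGN iterations, and we report no numerical experiments.

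## Appendix A. Proof of Lemma 4.3

If $k=0$, let $D_0$ be the diagonal matrix of column norms of $A$. The singular values of $AD_0^{-1}$ lie in $[1/\kappa,\kappa]$, so we may take $L=\kappa AD_0^{-1}$.

Let $k\ge1$ and put $k'=17k+2$. If $R\le k'$, take $L=I$. Otherwise we proceed in three steps.

**Finding a scaling.** Split the columns uniformly at random into halves of sizes $\lfloor R/2\rfloor$ and $\lceil R/2\rceil$. Let $d_r$ be the distance from column $r$ to the span of the other half. Two Schur complements give all the $d_r$. Put $B=A\operatorname{diag}(d_r)^{-1}$ and $\tau=2\kappa^2$. We claim that, with probability at least $\frac12$, all but $17k$ eigenvalues of $B^TB$ lie in $[1/\tau,\tau]$.

Since $B$ is unchanged by positive column scaling of $A$, assume $D=I$ in Definition 2.1. Then

$$I-\Pi\preceq A^TA\preceq\kappa^2(I+\Theta),$$

where $\Pi$ is an orthogonal projector of rank $k_-$, the matrix $\Theta\succeq0$ has rank $k_+$, and $k_-+k_+\le k$. Let $r$ lie in the half $S'$, and let $S$ be the other half. Then $d_r^2$ is the minimum of $\|Ax\|^2$ over vectors with $x_r=1$ and support in $K=S\cup\{r\}$.

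The left inequality gives

$$d_r^2\ge\operatorname{dist}(e_r,\ \operatorname{range}\Pi+\mathbb R^S)^2=1-\Pi'_{rr},$$

where $\Pi'$ is an orthogonal projector on $\mathbb R^{S'}$ of rank at most $k_-$. So at most $2k_-$ indices in $S'$ have $d_r^2<\frac12$.

The right inequality gives $d_r^2\le\kappa^2/[(I+\Theta_{KK})^{-1}]_{rr}$. The positive semidefinite matrix $I-(I+\Theta_{KK})^{-1}$ has trace at most $k_+$, so at most $2k_+$ of its diagonal entries exceed $\frac12$. If $r$ is uniform in $S'$, then conditionally on $K$ it is uniform in $K$. The expected number of $r\in S'$ with $d_r^2>2\kappa^2$ is therefore at most $2k_+|S'|/(|S|+1)\le2k_+$.

Summing over both halves and using Markov's inequality, with probability at least $\frac12$ at most $8k$ indices have $d_r^2\notin[\frac12,2\kappa^2]$. Delete those indices from $B^TB$. By the min–max principle, the remaining matrix has at most $k$ eigenvalues outside $[1/\tau,\tau]$. By interlacing, restoring them adds at most $8k$ eigenvalues on each side. This proves the claim.

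**Finding the exceptional directions.** Put $C=B^TB$ and $Z=(C+C^{-1})/(2\tau)$. On the event just described, at most $17k$ eigenvalues of $Z$ exceed 1. Take $p=\lceil\log_2(2R)\rceil$ and a standard Gaussian $R\times k'$ matrix $\Omega$. Let $[Q_0\ Q_1]$ be orthogonal, with $Q_0$ spanning the range of $Z^p\Omega$.

We use [11, Theorem 10.5]: for $j\ge2$, projecting a matrix onto the span of its products with $j+2$ Gaussian vectors has expected Frobenius error at most $\sqrt{1+j}$ times the best rank-$j$ error. Hence

$$\mathbb E\|Q_1^TZ^p\|_F\le\sqrt{(1+17k)R}\le R.$$

With probability at least $\frac12$, this norm is at most $2^p$. Jensen's inequality then gives, for each unit $x\in\operatorname{range}Q_1$,

$$(x^TZx)^p\le x^TZ^px\le2^p.$$

Thus $x^TCx<4\tau$ and $x^TC^{-1}x<4\tau$. Since the product of these two numbers is at least 1,

$$(4\tau)^{-1}I\prec Q_1^TCQ_1\prec4\tau I.\tag{A.1}$$

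Test (A.1) by Cholesky factorization, and repeat both steps until it holds. At most four trials are needed in expectation.

**Forming the surrogate.** Take a thin QR factorization $\sqrt{4\tau}\,BQ_1=Q_2R_2$ and set

$$L=Q_2R_2Q_2^T+I-Q_2Q_2^T.$$

By (A.1), its singular values lie in $[1,4\tau]=[1,8\kappa^2]$. Moreover $L^{-1}BQ_1=Q_2/\sqrt{4\tau}$. The matrix $X=(L^{-1}B)^TL^{-1}B-I/(4\tau)$ therefore satisfies $Q_1^TXQ_1=0$, and so

$$X=Q_0(Q_0^TX)+(Q_1Q_1^TXQ_0)Q_0^T.$$

This is a factorization with $2k'$ columns. Undoing the column scaling completes the proof. ∎

## Appendix B. Proof of Lemma 5.2

**Butterfly factors.** Let $s$ be a power of 4 with $2m\le s<8m$. A *butterfly factor* on $\mathbb R^s$ is a map

$$x\mapsto f\ast x+\pi_i(f'\ast x),\qquad f,f'\in[-1,1]^s,$$

where $\pi_i$ flips bit $i$ of the index. It has norm at most 2, and its transpose is again a butterfly factor.

We claim that $\iota_1M\iota_0^T$ is a product of $O(\log m)$ butterfly factors, for suitable coordinate embeddings $\iota_0,\iota_1$. The sequence of bits used depends only on $s$.

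Give each column of $M$ an interval whose length is its number of nonzero entries, rounded up to a power of two. Placed consecutively in order of decreasing length, these intervals are dyadically aligned and fit into $[0,s)$. Let $\iota_0$ put $x_j$ at the left end of interval $j$.

One diagonal factor clears all other positions. Then $\log_2s$ factors copy $x_j$ across its interval. Stage $i=0,1,\dots$ has $f=\mathbf 1$, with $f'$ the indicator of the intervals longer than $2^i$. A diagonal factor multiplies the copies by the nonzero entries of column $j$ and clears unused positions.

Define intervals and $\iota_1$ for the rows in the same way. A permutation moves each product into the interval of its row. By Beneš's theorem [3], every permutation of $s$ points is a product of $2\log_2s-1$ stages, each exchanging some pairs that differ in one prescribed bit. These stages are butterfly factors. Finally, the transpose of the clearing and copying map for the rows adds the products. This proves the claim.

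**Different coefficients in every row.** Consider a $q\times q$ array, where $q$ is a power of two. We want to apply a different butterfly factor to each row $u\in\{0,\dots,q-1\}$, all using the same bit $i$. Call an operation a *row map* if it multiplies each row by a matrix depending on only one fixed digit of $u$.

Behrend's construction [2] gives, in time $q^{1+o(1)}$, an integer $p=q^{1+o(1)}$ and a set $S$ of $2q$ integers in $(0,p/2)$ with no nontrivial three-term arithmetic progression. The set has no such progression modulo $p$ either. Index the $2q$ coefficients $(f,f')$ of row $u$ by $S$, and call them $f_u(\sigma)$. Define a matrix $\Psi$ indexed by $\mathbb Z_p\times\mathbb Z_p$ by

$$\Psi_{u+2\sigma,\,u+\sigma}=f_u(\sigma),$$

with all other entries zero. The position determines $(u,\sigma)$, so this is well defined. Process row $u$, with content $x$, as follows.

1. Place $(x,x)$ at the positions $S$ of a zero vector indexed by $\mathbb Z_p$.
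2. Shift cyclically by $u$.
3. Multiply by $\Psi$.
4. Shift cyclically by $-u$.
5. Read the positions $2\sigma$, $\sigma\in S$, and add the first half to $\pi_i$ of the second half.

Steps 2–4 carry input position $\sigma$ to output position $2\sigma'$ with coefficient $\Psi_{u+2\sigma',u+\sigma}$. This vanishes unless $2\sigma'-\sigma\in S$ modulo $p$, which forces $\sigma'=\sigma$. In that case it equals $f_u(\sigma)$. The five steps therefore apply the required factor.

Only the shifts depend on $u$, and they split into one shift for each digit of $u$. With binary digits we obtain $O(\log q)$ row maps. With $d$ digits in base $\lceil q^{1/d}\rceil$ we obtain $2d+3$ row maps. Any consecutive part of this sequence has norm at most $2p$. Column maps are defined and constructed in the same way.

**One instance.** View $\mathbb R^s$ as $q\times q$ arrays with $q=\sqrt s$. Each butterfly factor acts within rows or within columns. Using binary digits, we obtain

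$$\iota_1M\iota_0^T=G_K\cdots G_1,\qquad K=O(\log^2m),$$

with row and column maps on arrays of sides at most $p$. Insert identities so that the maps alternate, beginning and ending with a row map.

A consecutive subproduct contains $O(\log m)$ complete butterfly factors and at most two incomplete ones. Its norm is therefore at most $m^{O(1)}$.

Consider the equations

$$X_t=G_tX_{t-1}\quad(1\le t\le K),\qquad X_K:=\iota_1b.\tag{B.1}$$

Arrange the unknown arrays as a staircase in one matrix $X$. Put $X_{2t-2}$ in block $U_t\times V_t$ and, for $2t-1<K$, put $X_{2t-1}$ in block $U_t\times V_{t+1}$. Then $G_{2t-1}$ imposes equations on each row in $U_t$, and $G_{2t}$ imposes homogeneous equations on each column in $V_{t+1}$.

Label such a row or column by $2t$ plus the bit on which its map depends. For each label, include one equation per output coordinate. Give $V_1$ the unused label 0. This is a two-sided system of size $O(Kp)=m^{1/2+o(1)}$ whose active equations are exactly (B.1).

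The choice $X_0=\iota_0M^{-1}b$, with zeros off the staircase, gives a solution of norm at most $m^{O(1)}$. Conversely, if $r_t=X_t-G_tX_{t-1}$, then

$$\iota_1(b-M\iota_0^TX_0)=\sum_tG_K\cdots G_{t+1}r_t.$$

Thus $x=\iota_0^TX_0$ has the required residual.

**Many instances.** Take $q=s$ and let row $u<m$ hold instance $u$. The instances use the same sequence of bits, so they are processed together by $K=O(d\log m)$ row maps. Put the unknown arrays of (B.1) side by side, and label row $u$ by its $d$ digits. Include one equation for each map, each value of its digit and each output coordinate. The size is $O(Kq^{1/d}p)=m^{1+1/d+o(1)}$, and the same estimates apply. ∎

## Appendix C. Proof of Lemma 5.3

We first construct rank-deficient factors of order three. Write $P_v$ and $Q_u$ for the columns of $P$ and $Q$. Call a tensor *reachable* if it equals $J\Delta$ with $\|\Delta\|\le m^{O(1)}$.

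**Two-sided systems.** The three mode spaces are

$$\mathbb R^2\oplus\mathbb R^U,\qquad\mathbb R^2\oplus\mathbb R^V,\qquad\mathbb Re_0\oplus\mathbb R^{\mathcal P}\oplus\mathbb R^{\mathcal Q}.$$

In $\mathbb R^2$, put $o=(0,1)$. For every labelled index $i$, put $l_i=(1,\lambda_i)$ and $\varphi_i=(-\lambda_i,1)$. Then $\varphi_i^To=1$ and $\varphi_i^Tl_j=\lambda_j-\lambda_i$. The components are as follows.

| Component | Mode 1 | Mode 2 | Mode 3 |
|---|---|---|---|
| $u\in U$ | $o+\nu e_u$ | $l_u$ | $e_0+\nu Q_u$ |
| $v\in V$ | $l_v$ | $o+\nu e_v$ | $e_0+\nu P_v$ |
| $\alpha\in\mathcal P$ | $0$ | $l_\alpha$ | $e_\alpha$ |
| $\beta\in\mathcal Q$ | $l_\beta$ | $0$ | $e_\beta$ |

Add six auxiliary components: $(0,o,e_0)$, $(o,0,e_0)$, and the four triples $(y,y',0)$ with $y,y'$ standard basis vectors of $\mathbb R^2$. Set

$$\mathcal E=\nu\sum_{(u,\alpha)\text{ active}}h_{u\alpha}\;e_u\circ o\circ e_\alpha.\tag{C.1}$$

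Regard $\mathcal T=J\Delta$ as a trilinear form. From the table, for all $u,v$ and all active pairs,

$$\begin{aligned}\mathcal T(e_u,e_v,e_0)&=\nu\big(\Delta^{(1)}_{uv}+\Delta^{(2)}_{vu}\big),\\ \mathcal T(e_u,\varphi_\alpha,e_\alpha)&=\nu\sum_vP_{\alpha v}\Delta^{(1)}_{uv},\\ \mathcal T(\varphi_\beta,e_v,e_\beta)&=\nu\sum_uQ_{\beta u}\Delta^{(2)}_{vu}.\end{aligned}\tag{C.2}$$

For example, in the second line the change of mode 1 in component $\alpha$ vanishes because $\varphi_\alpha^Tl_\alpha=0$. Changes of modes 2 and 3 can contribute only through component $u$. They vanish because its third vector has no $\alpha$ coordinate and because $\varphi_\alpha^Tl_u=0$, respectively.

On $\mathcal E$, the three forms take the values $0$, $\nu h_{u\alpha}$ and $0$. Substituting the first line into the third proves property 4.

Now let $X$ be the bounded solution of (5.1). Set $\Delta^{(1)}_{uv}=X_{uv}=-\Delta^{(2)}_{vu}$, with all other entries zero. Then

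$$J\Delta=\sum_{u,v}X_{uv}\Big[(e_u\circ o-o\circ e_v)\circ e_0+\nu\,(e_u\circ o\circ P_v-o\circ e_v\circ Q_u)+\nu^2\,e_u\circ e_v\circ(P_v-Q_u)\Big].$$

The first part is reachable through the first two auxiliary components. Expand the second part over $\alpha$ and $\beta$. By (5.1), its active terms sum to $\mathcal E$.

For an inactive pair $(u,\alpha)$ we have $|\lambda_u-\lambda_\alpha|\ge1$ and

$$(\lambda_u-\lambda_\alpha)\,\nu\,e_u\circ o\circ e_\alpha=(o+\nu e_u)\circ l_u\circ e_\alpha-o\circ l_u\circ e_\alpha-\nu\,e_u\circ l_\alpha\circ e_\alpha.$$

The three terms on the right are reachable through component $u$, the last four auxiliary components, and component $\alpha$, respectively. Inactive pairs $(v,\beta)$ are symmetric. Subtracting all these reachable terms leaves $\mathcal E$ plus the part of order $\nu^2$. This proves property 3.

**One-sided systems.** Use the spaces $\mathbb R^U$, $\mathbb R^{d+1}$ and $\mathbb R^{\mathcal P}$. Put $o=(0,1,\dots,1)$ and $l_u=(1,\lambda_{u,1},\dots,\lambda_{u,d})$. Let $\varphi_\alpha$ have $-\lambda_\alpha$ in position 0, a one in position $j(\alpha)$, and zeros elsewhere. The components are

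$$(\nu e_u,\ l_u,\ 0),\qquad(0,\ o,\ \nu P_v),\qquad(0,\ y,\ e_\alpha),$$

where $y$ runs over an orthonormal basis of $\varphi_\alpha^\perp$. Define $\mathcal E$ by (C.1). The second line of (C.2) holds for the same reasons and gives property 4.

The choice $\Delta^{(1)}_{uv}=X_{uv}$ produces $\nu\sum X_{uv}\,e_u\circ o\circ P_v$, whose active terms sum to $\mathcal E$. For an inactive pair, $\varphi_\alpha^Tl_u$ is a nonzero integer and

$$o-l_u/(\varphi_\alpha^Tl_u)\in\varphi_\alpha^\perp.$$

Hence $\nu\,e_u\circ o\circ e_\alpha$ is reachable, and property 3 follows.

**Higher order and full rank.** For $n>3$, let $A^{(n)}$ be one row of ones. Changes in these modes only rescale components. They can be absorbed into $\Delta^{(3)}$, which does not appear in (C.2).

Finally, append the rows $\nu^2I_R$ to every factor, and extend $\mathcal E$ and $\Delta_*$ by zeros. The forms (C.2) use only the old coordinates, so property 4 is unchanged. The tensor $J\Delta_*$ changes by at most $\nu^2m^{O(1)}$, which preserves property 3. Property 1 is now immediate.

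Outside the third mode, each Gram matrix is a positive diagonal matrix plus a positive semidefinite matrix of rank at most 2, or at most $d+1$ in the one-sided case. For the first mode of a one-sided system it is diagonal. This proves property 2.

The tensor $\mathcal E$ is a matrix in modes 1 and 3 times fixed vectors in the other modes. So $J^T\mathcal E$ needs only $O(1)$ matrix products, which Strassen's algorithm [16] performs in $O(R^{2.81})$ operations. The sparsity claim can be read from the table. ∎

## Appendix D. Proof of Lemma 5.4

We follow the classical simultaneous diagonalization argument [12]. Here $O(\theta)$ hides fixed powers of $\Lambda$.

Let $U,V,W$ be the square matrices $A^{(n)\dagger}B^{(n)}$ for $n=1,2,3$. Applying the three pseudoinverses to $[\![B]\!]-[\![A]\!]$ gives

$$S_j:=U\operatorname{diag}(W_{j\cdot})V^T=e_je_j^T+O(\theta),\qquad S:=\sum_jS_j=I+O(\theta).$$

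Thus $U$ and $V$ are nonsingular, and the column sums of $W$ are nonzero. Rescale $B$, compensating in its second mode, so that these sums are 1 and an entry of largest modulus in each column $u_r$ of $U$ equals 1. Call its position $j(r)$. Now $S=UV^T$ and

$$S_jS^{-1}=U\operatorname{diag}(W_{j\cdot})U^{-1}=e_je_j^T+O(\theta).$$

Apply this matrix to $u_r$, with $j=j(r)$. We obtain $W_{jr}u_r=e_j+O(\theta)$. Entry $j$ gives $W_{jr}=1+O(\theta)$, and hence $u_r=e_j+O(\theta)$.

By Gershgorin's theorem, $S_jS^{-1}$ has exactly one eigenvalue near 1, counted with multiplicity. So $r\mapsto j(r)$ is a permutation. After reordering, $U=I+O(\theta)$. It follows that $V^T=U^{-1}S=I+O(\theta)$, and then $\operatorname{diag}(W_{j\cdot})=U^{-1}S_jV^{-T}$ gives $W=I+O(\theta)$.

Finally, apply the pseudoinverses in modes 2 and 3 only, and keep the entries whose last two indices agree. This gives

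$$B^{(1)}(V\ast W)^T=A^{(1)}+O(\theta),$$

so $B^{(1)}=A^{(1)}+O(\theta)$. The other modes are identical. The scaling and permutation were read from $U$ and $W$, which cost $O(TR^2)$ to compute. ∎

## References

[1] M. Bafna and N. Vyas, *Optimal fine-grained hardness of approximation of linear equations*, arXiv:2106.13210, 2021.

[2] F. A. Behrend, *On sets of integers which contain no three terms in arithmetical progression*, Proc. Natl. Acad. Sci. USA, 32 (1946).

[3] V. E. Beneš, *Optimal rearrangeable multistage connecting networks*, Bell System Tech. J., 43 (1964).

[4] A. Bhaskara, M. Charikar, and A. Vijayaraghavan, *Uniqueness of tensor decompositions with applications to polynomial identifiability*, Proc. COLT, 2014.

[5] D. A. Bini, S. Massei, and L. Robol, *On the decay of the off-diagonal singular values in cyclic reduction*, arXiv:1608.01567, 2016.

[6] S. Chandrasekaran, P. Dewilde, M. Gu, W. Lyons, and T. Pals, *A fast solver for HSS representations via sparse matrices*, SIAM J. Matrix Anal. Appl., 29 (2006).

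[7] T. Dao et al., *Kaleidoscope: An efficient, learnable representation for all structured linear maps*, Proc. ICLR, 2020.

[8] J. Demmel, I. Dumitriu, and O. Holtz, *Fast linear algebra is stable*, Numer. Math., 108 (2007).

[9] Y. Eidelman and I. Gohberg, *On a new class of structured matrices*, Integral Equations Operator Theory, 34 (1999).

[10] A. George, *Nested dissection of a regular finite element mesh*, SIAM J. Numer. Anal., 10 (1973).

[11] N. Halko, P.-G. Martinsson, and J. A. Tropp, *Finding structure with randomness*, SIAM Rev., 53 (2011).

[12] R. A. Harshman, *Foundations of the PARAFAC procedure*, UCLA Working Papers in Phonetics, 16 (1970).

[13] J. A. Kelner, *Solving linear systems in $\tilde O(mn\log\frac\kappa\epsilon)$ bit operations*, arXiv:2609.38101, 2026.

[14] R. Kyng and P. Zhang, *Hardness results for structured linear systems*, Proc. FOCS, 2017.

[15] R. J. Lipton, D. J. Rose, and R. E. Tarjan, *Generalized nested dissection*, SIAM J. Numer. Anal., 16 (1979).

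[16] V. Strassen, *Gaussian elimination is not optimal*, Numer. Math., 13 (1969).

[17] P. Paatero, *A weighted non-negative least squares algorithm for three-way PARAFAC factor analysis*, Chemom. Intell. Lab. Syst., 38 (1997).

[18] A.-H. Phan, P. Tichavský, and A. Cichocki, *Low complexity damped Gauss–Newton algorithms for CANDECOMP/PARAFAC*, SIAM J. Matrix Anal. Appl., 34 (2013); arXiv:1205.2584.

[19] I. Z. Ruzsa and E. Szemerédi, *Triple systems with no six points carrying three triangles*, Colloq. Math. Soc. János Bolyai, 18 (1978).

[20] N. Singh, L. Ma, H. Yang, and E. Solomonik, *Comparison of accuracy and scalability of Gauss–Newton and alternating least squares for CP decomposition*, arXiv:1910.12331, 2019.

[21] L. Sorber, M. Van Barel, and L. De Lathauwer, *Optimization-based algorithms for tensor decompositions*, SIAM J. Optim., 23 (2013).

[22] P. Tichavský, A.-H. Phan, and A. Cichocki, *A further improvement of a fast damped Gauss–Newton algorithm for CANDECOMP-PARAFAC tensor decomposition*, Proc. ICASSP, 2013.

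[23] P. Tichavský, A.-H. Phan, and Z. Koldovský, *Cramér–Rao-induced bounds for CANDECOMP/PARAFAC tensor decomposition*, IEEE Trans. Signal Process., 61 (2013).

[24] G. Tomasi and R. Bro, *A comparison of algorithms for fitting the PARAFAC model*, Comput. Statist. Data Anal., 50 (2006).

[25] D. Tuller, G. Ballard, H. Al Daas, and N. I. M. Gould, *Newton's method for CP decomposition*, arXiv:2611.21814, 2026.
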